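\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{invariant}{Invariant}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\Ex}{\mathbb{E}}

\title{Lazy Search from Alternating Ends Is Instance-Optimal up to Logarithms\\ on Sparse Random Graphs with Unit Edge Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy shortest path search evaluates edges of a candidate path in an order set by an edge selector. The Alternate selector takes the first and the last unevaluated edge in turn. We compare it with a clairvoyant algorithm, which knows every weight and only has to evaluate a certificate of optimality. The graph is $G(n,d/n)$ with $d>1$ fixed, every edge has estimate $1$, and true weights lie in $[1,\infty]$. With high probability, \emph{simultaneously for all queries and all weight functions}, Alternate makes $O(k\log(2+n/k))$ evaluations, where $k$ is $\ln n$ plus the size of the smallest certificate. No always-correct algorithm has a better guarantee, for any $k$ from a large multiple of $\ln n$ to a small multiple of $n$. We also treat i.i.d.\ weights whose finite part is continuous or constant and percolates. If $\theta\in(0,1)$ is the limiting relative error of the estimated distance, then on a random feasible query the one-ended selectors make $n^{\theta+o(1)}$ evaluations, while Alternate and the clairvoyant both make $n^{\theta/(1+\theta)+o(1)}$.
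\end{abstract}

\section{Introduction}

In many shortest path problems the graph is known and cheap to search, but each edge weight is costly to obtain. Collision checking on a robot's roadmap is the standard example. For such problems Dellin and Srinivasa (2016) introduced LazySP, which repeatedly finds a shortest path under optimistic weights and lets an \emph{edge selector} decide what to evaluate next.

A selector need not grow trees from the start and the goal, as classical search does. Dellin and Srinivasa used this freedom to design two selectors, WeightSamp and Partition, which look for the edge shared by the most plausible paths. In their experiments, however, the Alternate selector did nearly as well. It merely works inward from the two ends of the current path. On their random graphs it averaged 22.23 evaluations, against 20.39 for Partition and 35.86 for Forward, which uses one end. They suggested that Alternate could stand in for the elaborate selectors, since the edges near the start and goal score highest when nothing is known.

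That reasoning concerns the first few evaluations. Later ones depend on the weights, and it seems easy to arrange the weights so that a few well-chosen interior edges settle the query. This leads to our question:
\begin{quote}
On a random graph, can any weight function make it much cheaper to evaluate edges anywhere than to work from the two ends of the candidate path?
\end{quote}

We show that none can, in the setting of those random graph experiments: a sparse Erd\H{o}s--R\'enyi graph with unit estimates. First, for every weight function, Alternate evaluates at most a logarithmic factor more edges than the smallest certificate, up to an additive $O(\log^2 n)$. The weights may be chosen with full knowledge of the graph and the algorithm. Second, the logarithm is exactly right, since every always-correct algorithm loses it on some weights. Third, for independent weights under mild conditions we find the growth exponents. Passing from one end to two lowers the exponent from $\theta$ to $\theta/(1+\theta)$, and access to the rest of the graph lowers it no further.

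Earlier optimality results for lazy and bidirectional search bound the worst case, restrict the competitor, or withhold the graph or the estimates from it. Our competitor is unrestricted. We compare these results in the Discussion.

\section{Lazy Search and Its Certificates}

\subsection{Problem Definition}

We are given an undirected graph $G=(V,E)$ on $n$ vertices and a query $(s,t)$. The weight function $w:E\to[1,\infty]$ is hidden, and the estimate is $w_{\mathrm{est}}\equiv1$. Write $\dist$ for distance under $w$, and let $\ell^*=\dist(s,t)$. For $K\subseteq E$, let $w_K$ equal $w$ on $K$ and $1$ elsewhere.

The set $K$ is a \emph{certificate} if the distance from $s$ to $t$ under $w_K$ is $\ell^*$ and, when $\ell^*<\infty$, $K$ contains a shortest path. Let $\cert$ be the least size of a certificate.

An algorithm, possibly randomized, is \emph{correct} if it always returns a fully evaluated shortest path or rightly reports that $\ell^*=\infty$. Having evaluated $K$, it cannot tell $w$ from $w_K$. So every correct algorithm evaluates a certificate, and $\cert$ is the cost of a clairvoyant one.

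\subsection{The Algorithm}

At iteration $\tau=1,2,\dots$, LazySP uses the lazy weights $w_\tau=w_K$, where $K$ is the set evaluated so far. Write $\dist_\tau$ for the resulting distance and $\ell_\tau=\dist_\tau(s,t)$. The \emph{candidate} is a shortest path under $w_\tau$, with ties broken arbitrarily. The search stops if the candidate is fully evaluated or if $\ell_\tau=\infty$. Any other iteration is a \emph{step}. Lazy distances never decrease, and $\ell_\tau=\ell^*$ at the last iteration.

The \emph{prefix} and \emph{suffix} of a step are the longest fully evaluated initial and final segments of its candidate. Forward evaluates the edge after the prefix, and Reverse the edge before the suffix. Expand evaluates all edges at the last vertex of the prefix. Alternate takes a forward step when $\tau$ is odd and a reverse step when $\tau$ is even.

\subsection{Guarantees}

Throughout, $d>1$ is fixed. In $G(n,d/n)$ each pair of vertices is an edge independently with probability $d/n$. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''. The constants in the next two theorems depend only on $d$.

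\begin{theorem}[Guarantee for Alternate]\label{thm:main}
W.h.p., $G\sim G(n,d/n)$ has the following property. For every query, every $w:E\to[1,\infty]$ and every way of breaking ties, Alternate with unit estimates makes
\[
O\bigl(k\log(2+n/k)\bigr)\quad\text{evaluations, where } k=\cert+\ln n .
\]
\end{theorem}

W.h.p.\ all but $o(n^2)$ queries have their endpoints at least $\frac12\log_d n$ edges apart. For these queries and any $w$ with $\ell^*<\infty$, we have $\cert\ge\frac12\log_d n$, so the bound is $O(\cert\cdot\log n)$. If $\cert$ is linear in $n$ up to a constant factor, the loss is constant.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a constant $A'$ such that the following holds for any $k=k(n)$ with $A'\ln n\le k\le n/A'$. W.h.p., $G\sim G(n,d/n)$ has a query and a distribution over weight functions, all with $\cert\le k$, on which every correct algorithm makes $\Omega(k\log(n/k))$ evaluations in expectation.
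\end{theorem}

Theorem~\ref{thm:lower} covers algorithms that evaluate edges off the candidate path and use unlimited computation. All proofs are in the appendix.

\section{Why Two Ends Suffice}

Randomness enters Theorem~\ref{thm:main} only through three properties of the unweighted graph.

\paragraph{Ears and threads.}
A vertex set is \emph{connected} if it induces a connected subgraph. An edge \emph{touches} a set if it has an endpoint there. An \emph{ear} of $X\subseteq V$ is a path with at least two edges, with both ends in $X$ and no inner vertex in $X$. Let $E(X,r)$ be the union of the edge sets of all ears with at most $r$ edges.

Cut the graph formed by $E(X,r)$ at the vertices of $X$ and at its vertices of degree at least three. We call the pieces \emph{threads}. Each thread lies inside one of the ears, so it has at most $r$ edges. At most two of them touch $X$.

\paragraph{Three properties.}
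Let $A\ge2$ be an integer. A \emph{scale} is an integer $N$ with $A\ln n\le N\le n/A$. Put
\[
\rho(N)=\log_d(n/N),\qquad
f(j)=\begin{cases}A/j,& j\ge1,\\ A\,d^{1-j},& j<1.\end{cases}
\]
We say that $G$ is \emph{$(d,A)$-typical} if $|E|\le An$ and the following hold at every scale $N$.
\begin{itemize}
\item[(P1)] Every connected set of at most $N$ vertices touches at most $AN$ edges.
\item[(P2)] If $S,T$ are connected sets of at least $N$ vertices each and $K$ is a set of at most $N/A$ edges, then $G-K$ has a walk from $S$ to $T$ with at least $1$ and at most $\rho(N)+A$ edges.
\item[(P3)] If $X$ is the union of two connected sets of at most $N$ vertices each, then for every real $j$ the set $E(X,\rho(N)-j)$ has at most $f(j)N$ threads.
\end{itemize}
Thus, near the length $\rho(N)$, it takes order $N$ edges to block the routes between two connected sets of size $N$, and these routes form only $O(N)$ threads.

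\begin{theorem}\label{thm:typical}
For every $d>1$ there is an $A$ such that $G(n,d/n)$ is $(d,A)$-typical w.h.p.
\end{theorem}

\paragraph{Balls.}
Under a given weight function, the \emph{ball} of size $N$ about $v$ consists of the first $N$ vertices settled by Dijkstra's algorithm from $v$. Its \emph{radius} is the distance of the last one. If fewer than $N$ vertices are at finite distance, the ball consists of those and has radius $\infty$. A ball is connected. Its members are no farther from $v$ than the radius, and all other vertices are at least that far.

Let $R_s(k)$ and $R_t(k)$ be the radii of the balls of size $k$ about $s$ and $t$ under the true weights. Call a scale $k$ \emph{sufficient} if
\begin{equation}\label{eq:suff}
\ell^*\le R_s(k)+R_t(k)+\rho(k)+A .
\end{equation}
This one inequality controls both the certificate and the search.

\begin{theorem}\label{thm:det}
Let $G$ be $(d,A)$-typical, let $k$ be a scale, and fix any query and any $w:E\to[1,\infty]$.
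\begin{itemize}
\item[(a)] If $\cert\le k/A$, then $k$ is sufficient.
\item[(b)] If $k$ is sufficient and $8A^2k$ is a scale, then Alternate makes $O(k\log(n/k))$ evaluations, with a constant depending only on $d$ and $A$.
\end{itemize}
\end{theorem}

\paragraph{The role of alternation.}
Suppose a selector evaluated \emph{both} end edges of each candidate, and let $X$ be the union of the two true balls. By (\ref{eq:suff}), every step would evaluate an edge that touches $X$ or lies on an ear of at most $\rho(k)+O(1)$ edges. Part (b) would then follow from (P1) and (P3).

Alternate is harder to analyze, because one evaluation can change the candidate. The weights might offer each forward step a path that is best attacked in reverse, and each reverse step the opposite kind. We show that this cannot go on for long. We rely on the following fact and its mirror image for suffixes.

\begin{invariant}\label{inv}
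The prefix of step $\tau$ is a shortest path under $w$. Every vertex $y$ on it satisfies $\dist_\tau(s,y)=\dist(s,y)$ and $\dist_\tau(y,t)=\ell_\tau-\dist(s,y)$.
\end{invariant}

\section{Independent Weights}

Now let the weights be i.i.d.\ copies of a random variable $\omega\in[1,\infty]$, independent of $G$. We assume that $\omega$ is not identically $1$, that $d\Pr(\omega<\infty)>1$, and that the law of $\omega$ given $\omega<\infty$ is continuous or a point mass. Define $\alpha\in(0,\ln d)$ and $\theta\in(0,1)$ by
\[
d\,\Ex\,e^{-\alpha\omega}=1,\qquad \theta=1-\frac{\alpha}{\ln d}.
\]
A typical feasible query has true distance about $(\ln n)/\alpha$ and estimated distance about $\log_d n$. So $\theta$ is the relative error of the estimate.

\begin{theorem}[Exponents]\label{thm:iid}
Under these assumptions, let $G\sim G(n,d/n)$, choose $s$ and $t$ uniformly at random, and condition on $\ell^*<\infty$. W.h.p., Forward, Reverse and Expand each make $n^{\theta+o(1)}$ evaluations. Both $\cert$ and the number of evaluations made by Alternate are $n^{\theta/(1+\theta)+o(1)}$.
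\end{theorem}

The PartConn benchmark of Dellin and Srinivasa is this model with $n=100$ and $d=5$. There $\omega$ is infinite with probability $1/2$ and otherwise uniform on $[1,2]$, which gives $\alpha\approx0.62$. Table~\ref{tab} lists the exponents. A single graph size cannot test them. They do show that the advantage of Alternate over Forward grows polynomially, and that no selector has a polynomial advantage over Alternate.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Exponent & For PartConn & Reported mean at $n=100$\\
\midrule
Expand & $\theta$ & $0.61$ & 87.10\\
Forward, Reverse & $\theta$ & $0.61$ & 35.86, 34.84\\
Alternate & $\theta/(1+\theta)$ & $0.38$ & 22.23\\
WeightSamp, Partition & $\ge\theta/(1+\theta)$ & $\ge0.38$ & 20.66, 20.39\\
Clairvoyant & $\theta/(1+\theta)$ & $0.38$ & --\\
\bottomrule
\end{tabular}
\caption{Exponents from Theorem~\ref{thm:iid}. The last column is from Dellin and Srinivasa (2016).}\label{tab}
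\end{table}

\section{Discussion}

\paragraph{Other guarantees for lazy search.}
Szepesv\'ari (2004) studied shortest paths with queried weights. Thraves Caro, Doncel and Brun (2020) measured the ratio of queries to certificate size, and obtained a ratio below $2$ on complete graphs whose weights are only known to be positive.

For LazySP, Haghtalab et al.\ (2018) showed that a clairvoyant selector attains $\cert$ when each edge is either valid or invalid. If edges are valid independently with probability $p$, they proved an $O(n/p)$ bound for a class of selectors that includes Forward, and showed it optimal in the worst case over multigraphs. Mandalika et al.\ (2018) proved that unbounded lookahead minimizes evaluations within a family of forward searches. Bhardwaj et al.\ (2021) train selectors to imitate a clairvoyant oracle. In our setting, Theorem~\ref{thm:main} limits the gain from any such learning to logarithmic factors.

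\paragraph{Other guarantees for bidirectional search.}
Chen et al.\ (2017) come within a factor of two of the necessary expansions of any front-to-end bidirectional search. Haeupler et al.\ (2025) prove that alternating bidirectional Dijkstra search is instance-optimal on weighted multigraphs; Bertram et al.\ (2026) and Po\v{z}ar (2026) correct the algorithm and treat simple graphs. Alon et al.\ (2023) give bounds near $\sqrt n$ for unweighted random graphs and near-optimal expanders.

In these works the competitor must discover the graph, so a lower bound can insert a shortcut between the two search balls. We also compare two balls, but our competitor knows the graph, and the shortcuts must already be present. Knowing the graph matters: in Theorem~\ref{thm:iid} the balls of radius $\ell^*/2$ have $n^{1/2+o(1)}$ vertices, whereas $\theta/(1+\theta)<1/2$.

\paragraph{Scope.}
Some hypothesis on the graph is necessary. Join $s$ to $a$ and $b$ to $t$ by $m$ two-edge paths each, add the edge $ab$, and make every weight infinite. Then $\cert=1$, but Alternate makes $2m-1$ evaluations. Our results do not cover geometric roadmaps, nonuniform estimates or inflated estimates. We also do not know whether Alternate's logarithmic loss disappears for independent weights.

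\section{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N.; Gr{\o}nlund, A.; J{\o}rgensen, S. F.; and Larsen, K. G. 2023. Sublinear time shortest path in expander graphs. arXiv:2307.06113.
\item Bertram, C.; Jensen, M. V.; Thorup, M.; Wang, H.; and Yan, S. 2026. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380.
\item Bhamidi, S.; van der Hofstad, R.; and Hooghiemstra, G. 2017. Universality for first passage percolation on sparse random graphs. \emph{Annals of Probability} 45.
\item Bhardwaj, M.; Choudhury, S.; Boots, B.; and Srinivasa, S. 2021. Leveraging experience in lazy search. arXiv:2110.04669.
\item Bollob\'as, B.; Janson, S.; and Riordan, O. 2007. The phase transition in inhomogeneous random graphs. \emph{Random Structures \& Algorithms} 31.
\item Chen, J.; Holte, R. C.; Zilles, S.; and Sturtevant, N. R. 2017. Front-to-end bidirectional heuristic search with near-optimal node expansions. In \emph{IJCAI}.
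\item Dellin, C. M., and Srinivasa, S. S. 2016. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. In \emph{ICAPS}. arXiv:1603.03490.
\item Fountoulakis, N., and Reed, B. A. 2008. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. \emph{Random Structures \& Algorithms} 33.
\item Haeupler, B.; Hlad\'ik, R.; Rozho\v{n}, V.; Tarjan, R. E.; and T\v{e}tek, J. 2025. Bidirectional Dijkstra's algorithm is instance-optimal. In \emph{SOSA}. arXiv:2410.14638.
\item Haghtalab, N.; Mackenzie, S.; Procaccia, A. D.; Salzman, O.; and Srinivasa, S. S. 2018. The provable virtue of laziness in motion planning. In \emph{ICAPS}. arXiv:1710.04101.
\item Mandalika, A.; Salzman, O.; and Srinivasa, S. 2018. Lazy receding horizon A* for efficient path planning in graphs with expensive-to-evaluate edges. In \emph{ICAPS}. arXiv:1803.04998.
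\item Po\v{z}ar, M. 2026. On the instance optimality of bidirectional Dijkstra's algorithm. arXiv:2608.26952.
\item Szepesv\'ari, C. 2004. Shortest path discovery problems: A framework, algorithms and experimental results. In \emph{AAAI}.
\item Thraves Caro, C.; Doncel, J.; and Brun, O. 2020. Optimal path discovery problem with homogeneous knowledge. \emph{Theory of Computing Systems} 64.
\end{list}}

\section{Appendix: Proofs}

\subsection{Alternate on Typical Graphs}

\begin{proof}[Proof of Invariant~\ref{inv}]
The segment of the candidate from $s$ to $y$ is shortest under $w_\tau$ and is fully evaluated. Hence $\dist(s,y)\le\dist_\tau(s,y)$, and the opposite inequality always holds. The rest of the candidate is also shortest under $w_\tau$.
\end{proof}

The first lemma holds for any selector.

\begin{lemma}\label{lem:edge}
Let $S$ be a ball about $s$ under $w$, with radius $R$. Let $T'$ be a ball about $t$ under $w_\sigma$, with radius $r$. Put $X=S\cup T'$. At any step $\tau\ge\sigma$, the first unevaluated edge of the candidate touches $X$ or belongs to $E(X,\ell_\tau-R-r+2)$. The latter set is empty if a radius is infinite.
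\end{lemma}

\begin{proof}
Suppose the edge does not touch $X$. Extend it along the candidate in both directions to an ear, with first inner vertex $x$ and last inner vertex $y$. The vertex $x$ lies on the prefix and outside $S$, so the candidate has length $\dist(s,x)\ge R$ before $x$. Since $y\notin T'$, it has length at least $\dist_\sigma(y,t)\ge r$ after $y$. Every edge has lazy weight at least $1$, so at most $\ell_\tau-R-r$ edges lie between $x$ and $y$.
\end{proof}

For the next two lemmas, assume the hypotheses of Theorem~\ref{thm:det}(b) and run Alternate. Let $S,T$ be the true balls of size $k$ about $s,t$, and assume that their radii $R_s,R_t$ are finite. Put
\[
N=8A^2k,\qquad \rho=\rho(N),\qquad J=8A^2+A+1 .
\]
Let $K_0$ be the set of edges touching $S\cup T$. By (P1), $|K_0|\le2Ak=N/(4A)$. Note that in any interval of steps, the numbers of forward and reverse steps differ by at most one.

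\begin{lemma}\label{lem:early}
At most $2AN+1$ steps have $\ell_\tau<R_s+R_t-\rho-A$.
\end{lemma}

\begin{proof}
These steps form an initial interval. Let $\tau$ be the last of them. Let $U$ be the set of vertices on the prefixes of steps $1,\dots,\tau$, and let $U'$ be the corresponding set for suffixes. Both sets are connected. Every forward step evaluates an edge touching $U$, and every reverse step one touching $U'$. By (P1), we are done if either set has at most $N$ vertices.

Otherwise (P2) gives a walk $Q$ in $G-K_0$ from some $u\in U$ to some $u'\in U'$, with between $1$ and $\rho+A$ edges. No vertex of $Q$ lies in $S\cup T$. Let $\sigma$ be the first step whose prefix or suffix contains a vertex $z$ of $Q$. No edge of $Q$ is evaluated before step $\sigma$.

By symmetry, let $z$ be on the prefix. The vertex $u'$ is on the suffix of some step $\sigma'$ with $\sigma\le\sigma'\le\tau$. Invariant~\ref{inv} gives
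\[
R_s\le\dist(s,z)=\dist_\sigma(s,z)\le\dist_{\sigma'}(s,u')+\rho+A
=\ell_{\sigma'}-\dist(u',t)+\rho+A\le\ell_\tau-R_t+\rho+A .
\]
This contradicts the choice of $\tau$.
\end{proof}

Let $S_\tau,T_\tau$ be the balls of size $N$ about $s,t$ under the lazy weights $w_\tau$, with radii $r_s(\tau),r_t(\tau)$. Define the \emph{lag}
\[
\Delta_\tau=\min\{R_s-r_s(\tau),\;R_t-r_t(\tau)\}\in[-\infty,\infty).
\]
It is nonincreasing in $\tau$. The next lemma shows that while both lazy balls lag, the candidate stays short, however many edges have been evaluated.

\begin{lemma}\label{lem:lag}
If $\Delta_\tau\ge J$, then $\ell_\tau\le r_s(\tau)+r_t(\tau)+\rho+A$.
\end{lemma}

\begin{proof}
Both radii are finite, so both balls have $N$ vertices. Let $K_1$ consist of the edges of $E(S\cup T_\tau,\rho-8A^2)$ that touch $S\cup T_\tau$. Define $K_2$ in the same way from $T\cup S_\tau$. By (P3), each has at most $2f(8A^2)N=N/(4A)$ edges.

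Let $Q$ be a path with the fewest edges from $S_\tau$ to $T_\tau$ in $G-(K_0\cup K_1\cup K_2)$. By (P2), its number of edges satisfies $|Q|\le\rho+A$. Only its first vertex is in $S_\tau$, and only its last is in $T_\tau$. If no edge of $Q$ is evaluated before step $\tau$, the claim follows.

Otherwise, let $\sigma<\tau$ be the first step to evaluate an edge of $Q$. Since $Q$ has an edge and avoids $K_0$, its vertices lie outside $S\cup T$. By symmetry, let $\sigma$ be a forward step. Its prefix ends at a vertex $z$ of $Q$, say $i$ edges from the start of $Q$. As $Q$ is unevaluated under $w_\sigma$,
\begin{equation}\label{eq:z}
\dist(s,z)=\dist_\sigma(s,z)\le r_s(\tau)+i .
\end{equation}
If this prefix meets $T_\tau$, then $\ell_\tau\le\dist(s,z)+r_t(\tau)$, and the claim follows from (\ref{eq:z}).

Suppose it does not. Let $x$ be its last vertex in $S$. The successor of $x$ is at true distance at least $R_s$ from $s$. By (\ref{eq:z}), the prefix has at most $1+r_s(\tau)+i-R_s\le1+i-J$ edges from $x$ to $z$. Follow these edges, and then follow $Q$ from $z$ to its end. This walk has at most $|Q|+1-J\le\rho-8A^2$ edges, and its inner vertices avoid $S\cup T_\tau$. Since $z\notin T_\tau$, it ends with the last edge of $Q$.

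Erasing loops among the inner vertices leaves an ear of $S\cup T_\tau$ with the same last edge. That edge is then in $K_1$, contrary to the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) We may assume that both radii are finite. Apply (P2) to the two true balls of size $k$, with $K$ a smallest certificate. Joining the resulting walk to $s$ and $t$ gives a walk of $w_K$-length at most the right side of (\ref{eq:suff}). The distance under $w_K$ is $\ell^*$.

(b) If $R_s(k)=\infty$, every prefix stays inside $S$, so there are at most $Ak$ forward steps by (P1). The case $R_t(k)=\infty$ is symmetric. So assume that both radii are finite, and divide the steps into three intervals.

\emph{Early steps} are those of Lemma~\ref{lem:early}. There are $O(N)$ of them.

\emph{Middle steps} are the remaining ones with $\Delta_\tau\ge J$. For these, Lemma~\ref{lem:lag} gives
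\begin{equation}\label{eq:mid}
R_s+R_t-\rho-A\;\le\;\ell_\tau\;\le\;R_s+R_t-2\Delta_\tau+\rho+A ,
\end{equation}
so $\Delta_\tau\le\rho+A$. Group them by the conditions $\mu\le\Delta_\tau<3\mu/2$, where $\mu=J(3/2)^i$ and $i\ge0$. Each group is an interval, and there are $O(\log(\rho+A))$ groups.

Let $\sigma$ be the first step of a group. By symmetry, assume $r_t(\sigma)>R_t-3\mu/2$. For every $\tau$ in the group, (\ref{eq:mid}) and $\mu\ge J\ge4A+8$ give
\[
\ell_\tau-R_s-r_t(\sigma)+2\le\rho-\mu/2+A+2\le\rho-\mu/4 .
\]
Apply Lemma~\ref{lem:edge} with $X=S\cup T_\sigma$. By (P1) and (P3), the group has at most $2AN+4AN\rho/\mu$ forward steps. The values of $\mu$ grow geometrically, so there are $O(N(\rho+1))$ middle steps in all.

\emph{Late steps} are the rest. They have $\Delta_\tau<J$. Let $\sigma$ be the first, and by symmetry assume $r_t(\sigma)>R_t-J$. Since $k$ is sufficient, every $\tau\ge\sigma$ satisfies
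\[
\ell_\tau-R_s-r_t(\sigma)+2\le\rho(k)+A+J+2=\rho+O(1).
\]
By Lemma~\ref{lem:edge}, (P1) and (P3), only $O(N(\rho+1))$ forward steps remain.

The total is $O(N(\rho+1))=O(k\log(n/k))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:typical}, assume that $G$ is typical. Put $k'=\lceil A(\cert+\ln n)\rceil$. If $8A^2k'>n/A$, then $|E|\le An=O(k')$. Otherwise apply both parts of Theorem~\ref{thm:det} at scale $k'$.
\end{proof}

\subsection{Random Graphs Are Typical}

Put $p=d/n$ and $D=d/(d-1)$. All constants depend only on $d$. We use the Chernoff bound in the form $\Pr(Y\ge y)\le(e\lambda/y)^y$ for a binomial $Y$ with mean at most $\lambda$.

We take union bounds over connected sets, a standard device used for example by Fountoulakis and Reed (2008). The expected number of $m$-vertex trees in $G$ is
\begin{equation}\label{eq:trees}
\tbinom nm m^{m-2}p^{m-1}\le n(ed)^m .
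\end{equation}
Call $X$ an \emph{$N$-seed} if $|X|\le2N$ and $G[X]$ has at most two components. By (\ref{eq:trees}), there is a constant $\gamma$ such that for $N\ge\ln n$ the expected number of $N$-seeds is at most $e^{\gamma N}$. The same bound holds for the number of trees with at most $N$ vertices. Summing over at most $n^2$ pairs $(N,r)$ gives the following rule.

\medskip\noindent\textbf{Union rule.} Attach an event to each triple $(X,N,r)$, where $\ln n\le N\le n$ and $1\le r\le n$ are integers. Suppose that its probability given $G[X]$ is always at most $3e^{-(\gamma+3)N}$. Then w.h.p.\ no such event occurs with $X$ an $N$-seed.

\medskip
In a breadth-first search, we \emph{expand} a vertex by exposing pairs that contain it. The next lemma supplies the routes for (P2) and for Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:link}
There are constants $c,\delta>0$ with the following property. Let $1\le M\le\delta n$ and $h=\lfloor\frac12\log_d(n/M)\rfloor$. Let $F,F',W$ be disjoint vertex sets with $|F|=|F'|=M$ and $|W|\le\sqrt{Mn}$. Suppose that all pairs disjoint from $W$ are unexposed. With probability at least $1-3e^{-cM}$, there are at least $cM$ vertex-disjoint paths from $F$ to $F'$, each with exactly $2h+1$ edges and with no inner vertex in $W\cup F\cup F'$.
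\end{lemma}

\begin{proof}
Put $q=(d-1)/(8(d+1))$, $b=D/q$ and $n'=n-\lceil(1+2b)\sqrt{Mn}\rceil$. From each vertex of $F\cup F'$ in turn, grow a breadth-first tree to depth $h$. A vertex is \emph{used} if it is in $W\cup F\cup F'$ or in a tree. Each expansion tests exactly $n'$ unused vertices. Abandon a tree, without adding the newest children, if they would take its size above $bd^h$. At most $|W|+2Mbd^h\le n-n'$ vertices are ever used, so the process is well defined.

Until it is abandoned, each tree is a Galton--Watson tree with offspring law $\mathrm{Bin}(n',p)$, of mean $\nu=n'p$. For small $\delta$ we have $\nu\ge(1+d)/2$ and $\nu^h\ge d^h/2$, because $h\sqrt{M/n}\to0$ as $M/n\to0$. The size $Z$ of generation $h$ satisfies
\[
\Ex Z=\nu^h,\qquad \Ex Z^2\le\nu^{2h}\Bigl(1+\frac1{\nu-1}\Bigr)\le\nu^{2h}\,\frac{d+1}{d-1}.
\]
By the Paley--Zygmund inequality, $\Pr(Z\ge d^h/4)\ge2q$. Generations $0,\dots,h$ have expected total size at most $Dd^h$, so their size exceeds $bd^h$ with probability at most $q$.

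Call a tree \emph{good} if it is not abandoned and has at least $d^h/4$ vertices at depth $h$. Given the past, each tree is good with probability at least $q$. So each side has at least $qM/2$ good trees, except with total probability at most $2e^{-qM/8}$.

Pairs of vertices at depth $h$ are still unexposed. Take $\lceil qM/4\rceil$ good trees rooted in $F$, one at a time. For each, expose the pairs from its last generation to the last generations of the unmatched good trees rooted in $F'$. If an edge appears, match the two trees. At least $qM/4$ unmatched trees are always available, so each attempt exposes at least $qMd^{2h}/64\ge qn/(64d^2)$ new pairs. It succeeds with probability at least $q'=1-e^{-q/(64d)}$.

There are therefore at least $qq'M/8$ matches, except with probability $e^{-qq'M/32}$. Each match gives a path, and we take $c=qq'/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
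Increasing $A$ weakens every requirement, so we may treat them separately. W.h.p.\ $|E|\le dn$.

\medskip\noindent\emph{Property (P1).}
Given a tree with at most $N$ vertices, the number of other edges touching it is dominated by $\mathrm{Bin}(Nn,p)$. For a large constant $A_1$, it exceeds $(A_1-1)N$ with probability at most $e^{-(\gamma+3)N}$. A union bound over trees proves (P1) with constant $A_1$ for all $N\ge\ln n$.

\medskip\noindent\emph{Property (P3).}
Since $f$ is nonincreasing, it suffices to treat integers $r=\rho(N)-j$ with $2\le r\le n$. Fix $X$ with $|X|\le2N$ and put $h=\lfloor r/2\rfloor$. Grow a breadth-first forest from $X$ to depth $h$, testing only pairs that lead to undiscovered vertices. Its vertex set $B$ contains every ear with at most $r$ edges. Let $\beta$ be the number of edges of $G[B]$ that are neither in the forest nor inside $X$.

Contract $X$ to one vertex. The forest becomes a spanning tree. So $E(X,r)$, if nonempty, becomes a connected multigraph of cycle rank at most $\beta$. Its vertices other than $X$ have degree at least two. Suppress those of degree two, leaving $v$ vertices and one edge for each of the $m$ threads. Then $m\le v-1+\beta$ and $2m\ge3(v-1)$, whence $m\le3\beta$.

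We next bound $|B|$. Let $Y_i$ be the total size of generations $0,\dots,i$ of a Galton--Watson tree with offspring law $\mathrm{Bin}(n,p)$. Then $|B|$ is dominated by a sum of $2N$ independent copies of $Y_h$. Put $\xi=d^{-h}/(4D^2)$ and $\phi_i=\ln\Ex e^{\xi Y_i}$. We have $\phi_0=\xi$ and, as long as $\phi_i\le1$,
\[
\phi_{i+1}\le\xi+d(e^{\phi_i}-1)\le\xi+d\phi_i+d\phi_i^2 .
\]
By induction, for $i\le h$,
\[
\frac{\phi_i}{\xi d^i}\le\sum_{a\le i}d^{-a}+4D^2\xi\sum_{a<i}d^a\le2D,
\qquad\text{and so}\quad\phi_i\le\tfrac12 .
\]
Thus $\Ex e^{\xi|B|}\le e^N$. For large $A_2$, we get $|B|\le A_2Nd^h$ except with probability $e^{-(\gamma+3)N}$.

Given such a search, $\beta$ is dominated by a binomial with mean at most $|B|^2p\le A_3Nd^{-j}$, where $A_3=dA_2^2$. Let $A_4$ be large. For $j\ge1$,
\[
\Pr(\beta\ge A_4N/j)\le\bigl(eA_3\,jd^{-j}/A_4\bigr)^{A_4N/j}\le\bigl(d^{-j/2}\bigr)^{A_4N/j}=d^{-A_4N/2}.
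\]
For $j<1$, similarly, $\Pr(\beta\ge A_4Nd^{1-j})\le e^{-A_4N}$. None of this depends on $G[X]$, so the union rule proves (P3) for $A\ge3A_4$.

\medskip\noindent\emph{Weak expansion.}
We claim that there are constants $\varepsilon,\delta_0,A_5>0$ such that w.h.p.\ every connected set of size $m\in[A_5\ln n,\delta_0n]$ has at least $\varepsilon m$ outside neighbors.

For a fixed set, the number of outside neighbors is binomial and independent of the edges inside the set. Its mean is at least $d'm$, where $d'=d(1-\delta_0)(1-d\delta_0/2)$. By (\ref{eq:trees}) and the lower Chernoff bound, the expected number of violating sets of size $m$ is at most
\[
n\bigl[e^{1-d'}\,d\,(ed'/\varepsilon)^\varepsilon\bigr]^m .
\]
As $\varepsilon,\delta_0\to0$, the bracket tends to $de^{1-d}<1$. The claim follows for large $A_5$.

\medskip\noindent\emph{Property (P2).}
Passing to connected subsets, we may assume $|S|=|T|=N$. Choose an integer $C\ge(\gamma+6)/c$, then an integer $h_0\ge1$ with $(\varepsilon/2)(1+\varepsilon/2)^{h_0-1}\ge C$. Put $M=CN$ and $\Lambda=2(1+A_1)^{h_0}$. Take $A$ large in terms of all these constants.

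Let $S^i$ be the set of vertices within $i$ edges of $S$ in $G-K$. It is connected in $G$. Weak expansion, (P1) and $|K|\le\varepsilon N/2$ give, for $i<h_0$,
\[
(1+\varepsilon/2)|S^i|\le|S^{i+1}|\le(1+A_1)|S^i| .
\]
The same holds for $T$. So the two breadth-first searches in $G-K$ to depth $h_0$ reach at most $\Lambda N$ vertices and encounter at most $\Lambda N$ edges of $G$. Each has at least $M$ vertices in its last layer. If a vertex in the last layer of one search is reached by the other, we have the required walk.

For the remaining case we need a union bound that covers all $K$. A \emph{scenario} is a tuple $(X,S,T,I)$ with $|S|=|T|=N$, $X=S\cup T$, $I\subseteq\{1,\dots,\Lambda N\}$ and $|I|\le N/A$. For large $A$, each $X$ has at most $3^{2N}2^N\le e^{3N}$ scenarios.

Given a scenario, run the two searches to depth $h_0$ in a fixed order, exposing every pair at every expanded vertex. Number the distinct edges as they are first encountered, and never traverse those whose numbers are in $I$. Call the scenario \emph{live} if the searches reach at most $\Lambda N$ vertices and each last layer has at least $M$ vertices, none reached by the other search.

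For a live scenario, let $W\supseteq X$ be the set of expanded vertices, and let $F,F'$ be the first $M$ vertices of the two last layers. For large $A$ we have $M\le\delta n$ and $|W|\le\sqrt{Mn}$, so Lemma~\ref{lem:link} applies. Given $G[X]$, the probability that some scenario is live but lacks the promised paths is at most $3e^{3N-cM}\le3e^{-(\gamma+3)N}$. By the union rule, w.h.p.\ this happens for no seed.

Return to the given $S,T,K$, and let $I$ list the numbers of the encountered edges of $K$. This scenario reproduces the searches in $G-K$, and it is live. It has at least $cM>|K|$ disjoint paths from $F$ to $F'$, so one of them avoids $K$. Extending that path to $S$ and $T$ gives a walk in $G-K$ with at most $\rho(N)+2h_0+1$ edges.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor k/A''\rfloor$, where the constant $A''$ is fixed below, and let $M'=\lceil4M/(d-1)\rceil$. Take $A'$ large in terms of $A''$.

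\emph{The query.} Run a breadth-first search that tests only undiscovered vertices and restarts at a new root whenever its queue is empty. Stop as soon as the queue holds $M$ vertices. While $O(M)$ vertices have been discovered, each expansion finds at least $(1+d)/2$ children in expectation. By the Chernoff bound, $M'$ expansions would find at least $M'+M$ children w.h.p. So the search stops by then, and its queue $F$ lies in one tree. Call the root of that tree $s$. Repeat on the undiscovered vertices to obtain a second tree, with root $t$ and queue $F'$.

Let $X$ be the vertex set of these two trees, and let $W$ be the set of all vertices whose expansion has begun. By Lemma~\ref{lem:link}, w.h.p.\ there are vertex-disjoint ears $Q_1,\dots,Q_m$ of $X$ from $F$ to $F'$, where $m\ge cM$. Each has $2h+1$ edges, with $h=\Theta(\log(n/k))$. We may also assume that $G$ is typical.

\emph{The weights.} Give the edges of the two trees weight $1$. Weight the first edge of each $Q_i$ so that this edge and the tree path leading to it from $s$ have total length $3n$. Treat the last edge likewise. These \emph{heavy} edges weigh at least $2n$.

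The $2h-1$ inner edges of each $Q_i$ have weight $1$, with one exception per ear. On $Q_1$, a fixed inner edge has weight $2$. On each other $Q_i$, an independent uniformly random inner edge, called \emph{hidden}, has weight $\infty$. All remaining edges of $G$ have weight $\infty$. Then $\ell^*=6n+2h$.

\emph{A small certificate.} Let $K$ consist of the edges touching $X$, the edges of $Q_1$, the hidden edges, and the two end edges of each thread of $E(X,2h+1)$. Apply (P1) and (P3) at scale $M+M'$. Since $h=O(\ln n)=O(M)$, they give $|K|=O(M)$, with a constant independent of $A'$ and $A''$. Fix $A''$ so that $|K|\le k$.

The set $K$ contains the shortest path. Suppose some path from $s$ to $t$ had $w_K$-length below $6n+2h$. It must leave the first tree and enter the second by heavy edges, and it cannot afford a third heavy edge. So between the trees it follows an ear with at most $2h+1$ edges, which begins along some $Q_i$.

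If this ear left $Q_i$, it would do so at a vertex of degree at least three in $E(X,2h+1)$. The departing edge would be the end edge of a thread, so it would lie in $K$, and it has weight $\infty$. Hence the ear is $Q_i$, and the path has $w_K$-length $6n+2h$ or $\infty$. This contradiction shows that $K$ is a certificate.

\emph{The cost.} Every certificate contains every hidden edge, since otherwise some route has lazy length $6n+2h-1$. Fix $i\ge2$, the algorithm's random choices, and the other hidden edges. The algorithm then evaluates the inner edges of $Q_i$ in a fixed order until it finds the hidden one. This takes $h$ evaluations in expectation. The total is at least $(m-1)h=\Omega(k\log(n/k))$.
\end{proof}

\subsection{Independent Weights}

We use two published facts about $G(n,\lambda_n/n)$ with $\lambda_n\to\lambda>1$.
\begin{itemize}
\item W.h.p.\ one \emph{giant} component has $(\zeta(\lambda)+o(1))n$ vertices, where $\zeta(\lambda)>0$, and all others have $O(\log n)$.
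\item Give the edges i.i.d.\ positive finite weights $\omega'$, and let $\alpha$ solve $\lambda\Ex e^{-\alpha\omega'}=1$. Take two uniformly random vertices, conditioned on being connected. Their distance divided by $\ln n$ tends in probability to $1/\alpha$. This holds for continuous $\omega'$ with $\lambda_n=\lambda$ (Bhamidi, van der Hofstad and Hooghiemstra 2017), and for constant $\omega'$ (Bollob\'as, Janson and Riordan 2007).
\end{itemize}
We apply these facts to the subgraph of finite-weight edges. Put $L=(\ln n)/\alpha$, so that $\log_d n=(1-\theta)L$. The event $\ell^*<\infty$ has probability bounded away from zero. Given this event, w.h.p.\ $s$ and $t$ lie in the giant and $\ell^*=(1+o(1))L$. W.h.p.\ the maximum degree of $G$ is at most $\ln n$.

\begin{lemma}\label{lem:balls}
Fix $x\in(0,1)$ and let $s$ be uniformly random. Given that $s$ lies in the finite-weight giant, w.h.p.\ $R_s(\lceil n^x\rceil)=(x+o(1))L$. The same holds for unit weights on $G(n,d_n/n)$ with $d_n\to d$, with $\log_d n$ in place of $L$.
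\end{lemma}

\begin{proof}
A path of length at most $r$ has at most $r$ edges. So the expected number of vertices within distance $r$ of a given vertex is at most
\begin{equation}\label{eq:first}
\sum_{m\le r}d^m\Pr(\omega_1+\dots+\omega_m\le r)\le\sum_{m\le r}e^{\alpha r}\bigl(d\,\Ex e^{-\alpha\omega}\bigr)^m\le(r+1)e^{\alpha r}.
\end{equation}
Markov's inequality gives the lower bound on the radius.

For the upper bound, fix a small $\eta>0$ and let $B$ be the set of vertices within distance $(x+2\eta)L$ of $s$. Expose all pairs touching $B$, with their weights. The graph $G-B$ remains unexposed. Suppose that $|B|<n^x$ and that $B$ has at most $n^x\ln n$ neighbors.

A vertex outside $B$ within distance $(1+\eta)L$ of $s$ is within distance $(1-x-\eta)L$, in $G-B$, of a neighbor of $B$. By (\ref{eq:first}), the expected number of such vertices is $O(n^{1-\eta}\ln^2n)$. So for an independent uniform $t$, the probability that $|B|<n^x$ and $\dist(s,t)\le(1+\eta)L$ tends to zero.

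When $s$ and $t$ are both in the giant, the distance bound holds w.h.p. The giant has linear size, and $t$ is independent of everything else. Hence the probability that $s$ is in the giant and $|B|<n^x$ tends to zero. The proof for unit weights is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
All statements below hold w.h.p. Let $N=\lceil n^x\rceil$ for a fixed $x\in(0,1)$. Then $\rho(N)=((1-x)(1-\theta)+o(1))L$.

\emph{Alternate and the certificate.} By Lemma~\ref{lem:balls},
\[
R_s(N)+R_t(N)+\rho(N)+A=\bigl(1-\theta+x(1+\theta)+o(1)\bigr)L .
\]
So $N$ is sufficient if $x>\theta/(1+\theta)$, and it is not sufficient if $x<\theta/(1+\theta)$. In the first case, Theorem~\ref{thm:det}(b) bounds the cost of Alternate by $O(n^x\log n)$. In the second, Theorem~\ref{thm:det}(a) gives $\cert>n^x/A$. Since Alternate evaluates a certificate, both quantities have exponent $\theta/(1+\theta)$.

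\emph{Forward and Expand, upper bound.} Let $x>\theta$. Apply Lemma~\ref{lem:edge} with balls of size $N$ and $\sigma=1$, so that the ball about $t$ uses unit weights. Then
\[
\ell^*-R-r+2=\bigl(1-x-x(1-\theta)+o(1)\bigr)L=\rho(N)-(x-\theta+o(1))L .
\]
By (P1) and (P3), the first unevaluated edge always lies in a fixed set of $O(N\log n)$ edges. Each step evaluates that edge, and at most $\ln n$ edges in all. The cost is $n^{x+o(1)}$ at most.

\emph{Forward and Expand, lower bound.} Let $x<\theta$, and fix $y$ with $1-\theta+x<y<1$. Let $B$ be the set of vertices within true distance $yL$ of $s$. By (\ref{eq:first}), $|B|=o(n)$. Let $\tau$ be the first iteration with $\ell_\tau>yL$. By Invariant~\ref{inv}, every edge evaluated before $\tau$ touches $B$.

Given $B$, the graph $G-B$ is an Erd\H{o}s--R\'enyi graph with mean degree tending to $d$. Its giant contains all but $o(n)$ vertices of the giant of $G$. Since $t$ was chosen independently, $t$ lies in the giant of $G-B$. By Lemma~\ref{lem:balls}, the unit-weight ball $T'$ of size $N$ about $t$ in $G-B$ has radius $(x+o(1))\log_d n$. No edge inside $T'$ is evaluated before $\tau$.

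Suppose that at most $N/A$ edges are evaluated before $\tau$. Apply (P2) to the true ball of size $N$ about $s$ and to $T'$, with $K$ the evaluated set. This gives
\[
\ell_\tau\le R_s(N)+\rho(N)+A+(x+o(1))\log_d n=(1-\theta+x+o(1))L<yL,
\]
a contradiction. So more than $n^x/A$ edges are evaluated. Reverse is symmetric to Forward.
\end{proof}

\end{document}
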